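# Reconstruction for the Strongly Asymmetric Ising Antiferromagnet on Regular Trees of Large Degree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymmetric binary channel; Reconstruction threshold; Distributional recursion; Markov random fields on trees

**Abstract**

For a sufficiently asymmetric binary channel, the Kesten–Stigum bound is not the reconstruction threshold. We locate the true threshold for antiferromagnetic channels on the $d$-ary tree as $d\to\infty$, provided that the inverse temperature $\beta$ stays away from $0$ and $\beta/\ln\ln d$ stays away from $2$. The criterion compares the fugacity with an explicit Poisson expression times a continuous function of $\beta$, and it is sharp up to a factor $1+o(1)$. At fixed $\beta$ it gives a two-term expansion of the critical density. For $\beta=b\ln\ln d$ with $b>1$ and $b\ne2$, the critical fugacity is asymptotic to a constant times a power of $\ln d$, whose exponent jumps at each of $b=3/2,4/3,5/4,\dots$

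## I. Introduction

### I.1. Basic definitions

Let $\mathbb T$ be the tree with root $\rho$ in which every vertex has $d$ children. Let $\mathbf M$ be an irreducible aperiodic transition matrix on $\{1,2\}$, with second eigenvalue $\theta$ and stationary distribution $\pi$. We label the states so that $\pi_2\le1/2$. The spin $\sigma_\rho$ is drawn from $\pi$, and spins are passed down the edges independently through $\mathbf M$. Write $\sigma(n)$ for the spins at depth $n$, and $\sigma^i(n)$ for $\sigma(n)$ given $\sigma_\rho=i$.

**Definition 1.** The reconstruction problem is *solvable* if $\limsup_n d_{TV}(\sigma^1(n),\sigma^2(n))>0$. Otherwise the model has *non-reconstruction*.

We study the antiferromagnetic channels, those with $\theta<0$. Each can be written as
$$
\mathbf M=\begin{pmatrix}\frac1{1+\omega}&\frac{\omega}{1+\omega}\\[2pt] \frac1{1+x\omega}&\frac{x\omega}{1+x\omega}\end{pmatrix},\qquad \omega>0,\quad x=e^{-\beta},\quad 0<\beta\le\infty .
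$$
Put
$$
\lambda=\omega\Big(\frac{1+\omega}{1+x\omega}\Big)^d,\qquad L=\frac{d\omega}{1+x\omega},\qquad \kappa=1-x-\beta x .
$$
The broadcast process is an Ising model with external field. A vertex of spin 2 has weight $\lambda$, the *fugacity*, and an edge joining two such vertices has weight $e^{-\beta}$. The quantities $\lambda$, $L$ and $\pi_2$ all increase with $\omega$. Always $\lambda\le\omega e^{(1-x)L}$, and when $L=O(\ln d)$,
$$
L=d\pi_2+o(1),\qquad \lambda\sim Le^{(1-x)L}/d. \tag{1}
$$

### I.2. Background

Reconstruction is solvable when $d\theta^2>1$ [8]. This condition is also necessary for symmetric [3] and nearly symmetric [4] binary channels, but Mossel [14] showed that it is not necessary for very asymmetric ones. Liu and Ning [10, 11] identified the critical asymmetry. The bound is never tight when $\pi_1\pi_2<1/6$, and it is tight at large degree when $\pi_1\pi_2>1/6$. They also describe the threshold for fixed $\pi$ as $d\to\infty$, a limit in which $\beta\to0$.

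It remains to find the threshold when the interaction is not weak. This threshold is the predicted dynamical glass transition on random regular graphs [13], and non-reconstruction is the hypothesis of recent algorithmic results on those graphs [18]. General conditions for non-reconstruction are given in [7, 12]. Balancing the information carried by one generation against $\ln(1/\pi_2)$ suggests the leading term, as in sparse Gaussian models [9]. We know of no earlier proof of that term at fixed temperature.

More is known for hard constraints. The hard-core model, $\beta=\infty$, is solvable for $\lambda>(e+o(1))\ln^2d$ [5] and has non-reconstruction for $\lambda<(\ln2-o(1))\ln^2d/(2\ln\ln d)$ [1]. For colourings, see [15, 16]. Budzynski and Semerjian [6] derived, non-rigorously, a limiting recursion for colourings and hypergraph bicolourings, and estimated its critical constant as $0.871$. Wang, Yin, Yu and Zhang [17] prove a threshold of that kind for random $k$-SAT. The limiting recursion of Section V, and the use of a square-root moment to study it, follow ideas of [6].

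### I.3. Main results

Set $\alpha_{-1}=L$. For each integer $J\ge0$, let $\alpha_J\in[0,L]$ be the solution of
$$
\alpha_J=L\,\mathbf P\big(\mathrm{Poi}(x(L-\alpha_J))>J\big).
$$
It is unique because the right side is nonincreasing in $\alpha_J$. With the convention $\infty\cdot0=0$, define
$$
g_J=\alpha_{J-1}-\alpha_J,\qquad F_J=\beta J+(1-x)\alpha_J,\qquad \Lambda(L,\beta)=\min_{J\ge0}\,(1+g_J)^2e^{F_J}.
$$

**Theorem I.1.** *There is a continuous function $\gamma:(0,\infty]\to\mathbb R$ with the following property. Let $\varepsilon>0$ and $d\ge D(\varepsilon)$. Suppose that $\beta\ge\varepsilon$, $|\beta/\ln\ln d-2|\ge\varepsilon$ and $L\le\varepsilon^{-1}\ln d$. Then*

- *the model has non-reconstruction if $\lambda\le e^{\gamma(\beta)-\varepsilon}\Lambda(L,\beta)$;*
- *reconstruction is solvable if $\lambda\ge e^{\gamma(\beta)+\varepsilon}\Lambda(L,\beta)$.*

The function $\gamma$ is defined in (11) and (15), and $0\le\gamma(\infty)\le1$. The bound on $L$ loses nothing, since reconstruction is solvable once $L/\ln d$ is large (Lemma II.3). By (1), the theorem gives the critical value of $\pi_2$, for given $L$ and $\beta$, up to a factor $1+o(1)$.

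We evaluate the criterion in two regimes.

**Theorem I.2.** *Fix $\beta\in(0,\infty)$ and $\varepsilon>0$, and define $z$ by*
$$
\kappa\,d\pi_2=\ln d+z\,\beta\sqrt{(x/\kappa)\ln d\,\ln\ln d}.
$$
*For large $d$ and $\pi_2\le1/2$, there is non-reconstruction if $z\le1-\varepsilon$, and reconstruction is solvable if $z\ge1+\varepsilon$.*

For comparison, the Kesten–Stigum condition needs $d\pi_2$ of order $\sqrt d$.

**Theorem I.3.** *Fix $b>1$ with $b\ne2$, and $\varepsilon>0$. Let $\beta=b\ln\ln d$, $k=\lceil1/(b-1)\rceil-1$ and*
$$
\lambda_b=\frac{e^{\gamma(\infty)+c_b}}{(k!)^2}\,(\ln d)^{2+(2-b)k},
$$
*where $c_b=1/(k+1)!$ if $1/(b-1)$ is an integer and $c_b=0$ otherwise. For large $d$ and $\pi_2\le1/2$, there is non-reconstruction if $\lambda\le(1-\varepsilon)\lambda_b$, and reconstruction is solvable if $\lambda\ge(1+\varepsilon)\lambda_b$.*

Thus the hard constraint is approached through infinitely many jumps. As $b$ decreases through $1+1/j$, for $j\ge2$, the exponent jumps from $j+1/j$ to $j+1$.

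## II. Main ideas of the proof

Suppose that a vertex of spin 2 is recognized from the leaves exactly when at most $J$ of its children are recognized to have spin 2. Then $\alpha_J/L$ is the fraction of vertices of spin 2 that are missed, and $F_J$ is the loss of log-odds at a vertex with exactly $J$ such children. We call $J$ a *level*.

The threshold is decided by the vertices whose log-odds are close to zero. At fixed $\beta$, their law is locally periodic and solves an equation on a circle. When $\beta\to\infty$, a single level behaves like a hard-core model with $g_J$ in place of $L$.

### II.1. Notations

We write $\mu(f)=\int f\,d\mu$ and $|\mu|=\mu(1)$. Factors in a product of random variables are independent. Put $\psi_s(r)=\min\{r,s\}$ and $\varphi_v=\psi_v/v$.

For two measures, or the laws of two random variables, $\mu\preceq\mu'$ means that $\mu(\psi_s)\le\mu'(\psi_s)$ for all $s>0$. Then $\mu(f)\le\mu'(f)$ for every continuous nondecreasing concave $f$ with $f(0)=0$. The condition $f(0)=0$ is not needed if $|\mu|=|\mu'|<\infty$. This is a form of Blackwell's order [2], with the larger measure carrying less information. It is preserved by multiplication with an independent factor.

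If $\Pi$ is a measure on $(0,\infty)$ with $\Pi(\psi_1)<\infty$, let $\mathsf P(\Pi)$ be the product of $1+r$ over the points $r$ of a Poisson process of intensity $\Pi$. Then $\mathbf E\,\mathsf P(\Pi)^z=\exp\Pi((1+r)^z-1)$. At most one point can exceed $K$ while the product over the other points is at most $K$. So Mecke's formula gives, for $f\ge0$ and $\mathsf P=\mathsf P(\Pi)$,
$$
\mathbf Ef(\mathsf P)\ge\int_{r>K}\mathbf E\big[f((1+r)\mathsf P);\ \mathsf P\le K\big]\,\Pi(dr). \tag{2}
$$

Let $\omega U_n$ be the likelihood ratio of $\sigma_\rho=1$ to $\sigma_\rho=2$ given $\sigma(n)$. Let $\mu_n$ be $L$ times the law of $U_n$ given $\sigma_\rho=2$, so that $\mu_0=L\delta_0$. By the Markov property,
$$
U_{n+1}=\lambda^{-1}\prod_{i=1}^d\frac{U_n^{(i)}+1}{U_n^{(i)}+x}, \tag{3}
$$
where $U_n^{(i)}$ belongs to the $i$th child. Given $\sigma_\rho=2$, these variables are independent, with law $d^{-1}(u+x)\mu_n(du)$ on $[0,\infty)$. The value $u=\infty$ contributes a factor $1$. We measure information by
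$$
\mathcal I(\mu)=(1-x)^2\int\frac{\mu(du)}{1+u}.
$$

### II.2. Preparations

**Lemma II.1.** *Let $a,a'\ge0$. If $a+\Pi(\psi_s)\le a'+\Pi'(\psi_s)<\infty$ for all $s>0$, then $e^a\mathsf P(\Pi)\preceq e^{a'}\mathsf P(\Pi')$.*

*Proof.* The semigroup $P_\tau f(z)=\mathbf Ef(ze^{\tau a}\mathsf P(\tau\Pi))$ has generator
$$
\mathcal Gf(z)=azf'(z)+\int(f(z+zr)-f(z))\,\Pi(dr).
$$
We have $\mathcal G\psi_c(z)=z(a+\Pi(\psi_{c/z-1}))$ for $z<c$, and $\mathcal G\psi_c(z)=0$ for $z>c$. Hence $\mathcal Gf\le\mathcal G'f$ whenever $f$ is an average of the $\psi_c$ against a smooth density with compact support in $(0,\infty)$. The two semigroups commute, so
$$
P_1'f-P_1f=\int_0^1P_{1-\tau}P'_\tau(\mathcal G'-\mathcal G)f\,d\tau\ge0 .
$$
Let $f$ tend to $\psi_c$. ∎

The next lemma is a contraction estimate of the kind used in [1, 4]. For $n\ge1$, let $e_n=\mathbf E[U_n^{-1}\mid\sigma_\rho=2]$. Then $e_n/\omega-1\ge0$ is the $\chi^2$-divergence of $\sigma^2(n)$ from $\sigma^1(n)$.

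**Lemma II.2.** *We have $e_{n+1}\le\omega e^{\mathcal I(\mu_n)}$. If $L\omega\le1/4$ and $Le_n\le1$ for some $n$, then there is non-reconstruction.*

*Proof.* By (3),
$$
e_{n+1}=\lambda\Big(1-\frac{(1-x)L-\mathcal I(\mu_n)}d\Big)^d ,
$$
which gives the first claim. The right side equals $\omega$ when $\mathcal I(\mu_n)=(1-x)^2L\omega/(1+\omega)$. By Jensen's inequality, $\mathcal I(\mu_n)\le(1-x)^2Le_n/(1+e_n)$. It follows that $e_{n+1}\le\omega e^{L(e_n-\omega)}$. Under the hypotheses, $e_{n+1}-\omega\le2L\omega(e_n-\omega)\le(e_n-\omega)/2$, and this can be iterated. ∎

**Lemma II.3.** *For each $\beta_0>0$ there is $C_0$ such that, for large $d$, reconstruction is solvable whenever $\beta\ge\beta_0$ and $L\ge C_0\ln d$.*

*Proof.* The condition $\pi_2\le1/2$ means $x\omega^2\le1$, and so $M_{22}\le\sqrt x\,M_{12}$. Also $dM_{12}\ge\min\{L,d\}/2$.

Label the leaves by their spins. Moving upwards, label a vertex 2 if fewer than $d(M_{12}+M_{22})/2$ of its children have label 2. Suppose both error probabilities are at most $|\theta|/8$ in one generation. By Chernoff's bound they are at most $\exp(-c(\beta_0)dM_{12})\le d^{-2}\le|\theta|/8$ in the next, if $C_0$ is large. ∎

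## III. Distributional recursion

### III.1. Poisson approximation

Let $\mu$ be a finite measure on $[0,\infty]$. Let $\Pi_\mu$ be the image of $(u+x)\mu(du)$, restricted to $u<\infty$, under $u\mapsto(1-x)/(u+x)$. Define
$$
Z[\mu]=e^{(1-x)\mu\{\infty\}}\mathsf P(\Pi_\mu),\qquad T\mu=T_\lambda\mu=L\cdot\mathrm{Law}(Z[\mu]/\lambda),
$$
$$
\widehat\mu(s)=(1-x)\mu\{\infty\}+\Pi_\mu(\psi_s)=\int\min\{1-x,\,s(u+x)\}\,\mu(du).
$$
In law, $Z[\mu+\mu']=Z[\mu]Z[\mu']$ and $Z[a\delta_0]=x^{-\mathrm{Poi}(xa)}$, which is read as $1$ if $x=0$. Moreover,
$$
\mathbf EZ[\mu]^z=e^{\mu(k_z)},\qquad k_z(u)=(u+x)\Big[\Big(\frac{u+1}{u+x}\Big)^z-1\Big],\qquad k_z(\infty)=z(1-x). \tag{4}
$$
In particular, for $x>0$,
$$
\mathbf EZ[\mu]=e^{(1-x)|\mu|},\qquad \mathbf EZ[\mu]^{-1}\le e^{-(1-x)|\mu|+\mu(1/u)}. \tag{5}
$$

By Lemma II.1, $T$ preserves $\preceq$ on measures of mass $L$. By (4) with $z<0$, it is weakly continuous. So $\nu_n=T^n\mu_0$ increases to a fixed point $\bar\nu$, and $\bar\nu$ decreases as $\lambda$ increases. Say that $\lambda$ *persists* if $\mathcal I(\bar\nu)\ge2$, and let $\lambda_c(L,\beta)$ be the infimum of such $\lambda$. In this definition $L$, $\beta$ and $\lambda$ are free parameters.

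**Lemma III.1.** *Let $L=O(\ln d)$ and $\varepsilon_d=2L^2/\sqrt d$. For large $d$, reconstruction is solvable if $\lambda>e^{\varepsilon_d}\lambda_c$, and there is non-reconstruction if $\lambda<e^{-\varepsilon_d}\lambda_c$.*

*Proof.* Let $Y_i\ge0$ be the logarithms of the factors in (3), so that $\mathbf EY_i\le L/d$. Then $\widehat\mu_{n+1}(s)=L\,\mathbf Ef(\sum Y_i)$, where $f(y)=\min\{1-x,s(x+e^y/\lambda)\}$ is 1-Lipschitz. Let $f_\eta$ be its average over intervals of length $\eta$, and let $Pf(y)=\mathbf Ef(y+Y_1)$. Telescoping gives
$$
\|P^df_\eta-e^{d(P-I)}f_\eta\|_\infty\le\tfrac d2\|(P-I)^2f_\eta\|_\infty\le L^2/(d\eta).
$$
Since $\|f-f_\eta\|_\infty\le\eta/2$, the choice $\eta=L/\sqrt d$ yields $|\widehat\mu_{n+1}-\widehat{T\mu_n}|\le\varepsilon_d$.

Let $\nu_n^\pm$ be the iterates of $T$ at fugacity $\lambda e^{\pm\varepsilon_d}$. Induction with Lemma II.1 shows that
$$
\widehat{\nu_n^+}-\varepsilon_d\le\widehat\mu_n\le\widehat{\nu_n^-}+\varepsilon_d .
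$$
For $|\mu|=L$ we have $(1-x)L-\mathcal I(\mu)=\int_0^\infty2\widehat\mu(s)(1+s)^{-3}ds$. Therefore
$$
\mathcal I(\nu_n^-)-\varepsilon_d\le\mathcal I(\mu_n)\le\mathcal I(\nu_n^+)+\varepsilon_d .
$$
In the first case of the lemma, $\mathcal I(\mu_n)\ge1$ for all $n$. Non-reconstruction would give $U_n\to1/\omega$ in probability, and hence $\lim\mathcal I(\mu_n)\le L\omega=o(1)$. In the second case, $\mathcal I(\mu_n)\le3$ for some $n$, and Lemma II.2 applies. ∎

The main task is therefore the following statement, which is proved in Sections IV and V.

**Proposition III.2.** *Fix $\varepsilon_0\in(0,1)$. Let $L\to\infty$ and $\beta\to\bar\beta\in(0,\infty]$ with $|\beta/\ln L-2|\ge\varepsilon_0$. Then $\lambda_c/\Lambda\to e^{\gamma(\bar\beta)}$.*

From now on limits are taken along such a sequence, and we pass to subsequences freely.

### III.2. Estimates of the levels

In this subsection $\beta\le(2-\varepsilon_0)\ln L$. Write $p_j(a)=e^{-a}a^j/j!$ and
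$$
A=xL,\qquad A_J=x(L-\alpha_J),\qquad m_J=Lp_J(A_J),\qquad F=\min_JF_J .
$$
Since $A_{J-1}\le A_J$, we have $0\le g_J\le m_J$. Also
$$
F_J=\beta A+\kappa\alpha_J+\beta(J-A_J). \tag{6}
$$
Call $J$ *competitive* if $F_J\le F+4\ln L$. The levels attaining $F$ and $\Lambda$ are competitive.

**Lemma III.3.** *Let $J$ be competitive.*

*(a) $J\ge1$, $\alpha_J\le L^{2/3}$, $A_J\le J+1$ and $|J-A_J|=O(\sqrt{A\ln L}+\ln L)$.*

*(b) If $x\ge L^{-1/100}$, then $m_J=\beta/\kappa+O(L^{-1/12})$ and $g_J\sim\beta/(1-x)$. Moreover, for $|j-J|,|a-A_J|\le L^{1/10}$,*
$$
\begin{aligned}
Lp_j(a)&=m_J\big(1+O(L^{-1/3})\big),\\
L\,\mathbf P(\mathrm{Poi}(a)>j)&=\alpha_J+m_J\big(a-A_J-j+J+O(L^{-1/5})\big).
\end{aligned}\tag{7}
$$

*(c) Let $\beta\to\infty$ and $c=\varepsilon_0/10$. Then*
$$
\frac{J+1}{A_J}\le x^{-1/2+2c},\qquad Lp_{J+1}(A_J)=O(\beta),\qquad g_J\sim m_J\le x^{-1/2+c},
$$
*and $Lp_J(A_{J-1})=g_J+O(xg_J^2)$. If $g_J$ stays bounded, then $\Lambda=o(e^{F_J})$.*

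*Proof.* (a) Choose $H=C(\sqrt{A\ln L}+\ln L)$ so that a Poisson variable of mean at most $A$ deviates from its mean by $H$ or more with probability at most $L^{-2}$. The level $\lceil A+H\rceil$ shows that $F\le\beta A+O(\beta H)$. We have $J\ge A_J-H$, for otherwise $L-\alpha_J\le1/L$ and $A_J-H<0$. So (6) gives $|J-A_J|=O(H)$ and
$$
\alpha_J=O(\beta H)=O(\sqrt{L\ln L}).
$$
In particular $A_J\sim A$. Since $\mathbf P(\mathrm{Poi}(A_J)>J)\to0$, we have $A_J\le J+1$. If $J=0$, then $A\to0$ and $\alpha_0\sim LA\ge L^{\varepsilon_0}$, which contradicts $\alpha_0=O(\beta H)=O(\ln^2L)$.

(b) In the stated range, both $\partial_a\ln p_j(a)$ and $\ln(p_{j+1}(a)/p_j(a))$ are $O(H/A)=O(L^{-0.49})$. Together with $\partial_a\mathbf P(\mathrm{Poi}(a)>j)=p_j(a)$, this proves (7).

Let $1\le|i|\le L^{1/11}$. By (7) and monotonicity, the equation for $\alpha_{J-i}$ has its root within $2|i|/x$ of $\alpha_J$, and
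$$
\alpha_{J-i}-\alpha_J=\frac{m_J}{1+xm_J}\,(i+o(1)).
$$
Apply $F_{J-i}-F_J\ge-4\ln L$ with $i=\pm\lfloor L^{1/11}\rfloor$. This gives
$$
\frac{(1-x)m_J}{1+xm_J}=\beta+O(L^{-1/12}),
$$
and hence the estimate of $m_J$. The case $i=1$ gives that of $g_J$.

(c) By (a), $(J+1)/A_J=O(1+\ln L/A)$. The first bound follows because $Lx^{1/2+2c}\ge L^c$.

For $j\in\{J,J+1\}$ we use the identity
$$
g_j=Lp_j(A_{j-1})-\int_{A_{j-1}}^{A_j}Lp_j(a)\,da .
$$
The interval has length $xg_j$. If $g_j\le x^{-1/2}$, then $a\sim A$ on it and $\ln p_j(a)$ varies by $O(x^{2c})$. In that case $Lp_j(a)\sim g_j$ on the whole interval, and $Lp_j(A_{j-1})=g_j+O(xg_j^2)$.

We have $g_{J+1}=O(\beta)$. This follows from the identity and (b) if $x\ge L^{-1/100}$, and from $F_J\le F_{J+1}+4\ln L$ otherwise. So $Lp_{J+1}(A_J)=O(\beta)$. Multiplying by $(J+1)/A_J$ gives $g_J\le m_J\le x^{-1/2+c}$, and the preceding paragraph applies to $j=J$ as well.

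Finally, suppose that $g_J$ is bounded. Then $g_{J-1}\le m_{J-1}=Lp_J(A_{J-1})J/A_{J-1}=o(x^{-1/2})$. Hence $\Lambda\le(1+g_{J-1})^2xe^{g_J}e^{F_J}=o(e^{F_J})$. ∎

Call $\alpha\in[0,L]$ *lost* if $\bar\nu\succeq(L-\alpha)\delta_0+\eta$ for some measure $\eta$ with $|\eta|=\alpha$ and $\eta(1/u)\le1$. Every number below a lost number is lost. By concavity, $\bar\nu(\varphi_L)$ is lost, with $\eta$ a multiple of $\delta_L$.

Suppose that $Z[\bar\nu]\succeq x^{-\mathrm{Poi}(a)}V$ with $a\ge A_{J-1}$. Then
$$
\bar\nu=T\bar\nu\succeq\sum_jLp_j(a)\,\mathrm{Law}(x^{-j}V/\lambda). \tag{8}
$$
The terms $j\ge J$ have mass at least $\alpha_{J-1}$, and the others can be moved to $0$. Therefore
$$
\lambda\,\mathbf E[V^{-1}]\sum_{j\ge J}Lp_j(a)x^j\le1\quad\Longrightarrow\quad\alpha_{J-1}\text{ is lost}. \tag{9}
$$

**Lemma III.4.** *Suppose that $\lambda=O(\Lambda)$ persists. Then there is a competitive $J$ such that $\alpha_J$ is lost, $\alpha_{J-1}$ is not, and $F_J\le\ln\lambda+\ln L+1$.*

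*Proof.* If $\alpha$ is lost, then $Z[\bar\nu]\succeq x^{-\mathrm{Poi}(x(L-\alpha))}Z[\eta]$, and $\mathbf EZ[\eta]^{-1}\le e^{1-(1-x)\alpha}$ by (5). Taking $\alpha=0$, we see from (9) that $\alpha_J$ is lost for all large $J$. On the other hand, $\alpha_{-1}=L$ is not lost, since that would give $\mathcal I(\bar\nu)\le1$.

Let $J\ge0$ be least with $\alpha_J$ lost. Then (9), with $\alpha=\alpha_J$, forces $eL\lambda e^{-F_J}>1$. As $\Lambda\le(1+L)^2e^F$, the level $J$ is competitive. ∎

## IV. Fixed temperature

Throughout this section $\bar\beta<\infty$. By Lemma III.3(b),
$$
\Lambda\sim\big(1+\beta/(1-x)\big)^2e^F. \tag{10}
$$

### IV.1. Main expansion

Let
$$
\chi(u)=\kappa^{-1}\Big[(u+x)\ln\frac{u+1}{u+x}-\beta x\Big],
$$
and for $l\in\mathbb Z$ let $f_l=k_z-z(1-x)\chi$ with $z=2\pi il/\beta$. The function $\chi$ is concave and increases strictly from $0$ to $1$. Each $f_l$ vanishes at $0$ and at $\infty$.

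Call $\varphi$ a *step* if $\varphi(0)=0$, $\varphi(\infty)=1$ and $|u\varphi'(u)|=O(\min\{u,1/u\})$. The functions $\varphi_1$, $\chi$ and $\chi+f_l$ are steps. If $\varphi$ is a step or a dilate of one, define
$$
\varphi^\circ(w)=\sum_{j\in\mathbb Z}\big[\varphi(e^{\beta(w+j)})-\mathbf 1\{j\ge1\}\big]-w .
$$
Also put $f_l^\Sigma(w)=\sum_{j\in\mathbb Z}f_l(e^{\beta(w+j)})$. These are Lipschitz functions on $\mathbb R/\mathbb Z$, and they depend continuously on $\beta$.

A probability measure $\vartheta$ on $\mathbb R/\mathbb Z$ is a *profile* if, for some $w_0\in[0,1]$,
$$
\int e^{2\pi ilw}\vartheta(dw)=\exp\Big(2\pi ilw_0+\frac\beta\kappa\,\vartheta(f_l^\Sigma)\Big)\qquad\text{for all }l\in\mathbb Z .
$$
Profiles exist. To see this, take any $\vartheta$, let $w\sim\vartheta$, and put
$$
\widetilde\vartheta=\frac\beta\kappa\sum_{j\in\mathbb Z}\mathrm{Law}(e^{\beta(w+j)}).
$$
Apply (4) to restrictions of $\widetilde\vartheta$ to growing compact sets. This shows that the right side of the profile equation gives the Fourier coefficients of a probability measure. That measure depends continuously on $\vartheta$, so Schauder's theorem gives a fixed point. The profiles form a compact set, and we define
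$$
\Gamma(\beta)=\beta\min_{\vartheta\text{ a profile}}\vartheta(\chi^\circ),\qquad \gamma(\beta)=\Gamma(\beta)-2\ln\Big(1+\frac\beta{1-x}\Big). \tag{11}
$$

Let $J$ be competitive and $|\mu|=L$. Write
$$
h=\ln\lambda-F_J,\qquad y=y(\mu)=\mu(\chi)-\alpha_J,\qquad S=\beta^{-1}\ln(Z[\mu]/\lambda).
$$
From (4) and (6) we get the exact formulas
$$
\mathbf ES=\frac{\kappa y-h}\beta-J+A_J,\qquad \mathbf Ee^{2\pi ilS}=\exp\Big(2\pi il\,\frac{(1-x)y-h}\beta+\mu(f_l)\Big). \tag{12}
$$

**Lemma IV.1.** *Suppose that $|y|$, $|h|$ and $\mu(\min\{u,1/u\})$ are at most $\ln^3L$. Let $\varphi(u)=\phi(u/v)$, where $\phi$ is a step and $L^{-2}\le v\le L^2$. Then, uniformly in $v$,*
$$
T\mu(\varphi)=\alpha_J+y-\frac h\kappa+\frac\beta\kappa\,\mathbf E\varphi^\circ(S)+o(1).
$$

*Proof.* Let $N$ count the Poisson points in $Z[\mu]$ that come from $u\le1$. Its mean is $a=A_J+O(\ln^3L)$. These points add $1-D_1,\dots,1-D_N$ to $S$. Here the $D_i\in[0,1]$ are i.i.d., independent of $N$, with mean $O(L^{-1}\ln^3L)$. The remainder $S'$ of $S$ is independent of all these. It is infinitely divisible, with jumps at most $1$ and variance $O(\ln^3L)$.

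Put $B_j=J+S'-D_1-\dots-D_j$ and $B=B_J$, so that $S=N-J+B_N$. By Lemma III.3(a), $\mathbf E|B_N-B|=o(1)$. So (12) gives
$$
\mathbf EB=(\kappa y-h)/\beta+A_J-a+o(1)=O(\ln^3L).
$$
By Bernstein's inequality, with probability $1-O(L^{-3})$ we have $N\le2A$ and $|B_j|\le\ln^4L$ for all $j\le2A$. On this event $\varphi(e^{\beta S})=\mathbf 1\{N>J\}+O(L^{-3})$ unless $|N-J|\le2\ln^4L$. For $|j-J|\le2\ln^4L$ we have $\mathbf E|B_j-B|=O(L^{-1/2})$. Hence (7) yields
$$
\begin{aligned}
T\mu(\varphi)&=L\,\mathbf P(N>J)+m_J\sum_{j\in\mathbb Z}\mathbf E\big[\varphi(e^{\beta(j-J+B)})-\mathbf 1\{j>J\}\big]+o(1)\\
&=\alpha_J+m_J\big(a-A_J+\mathbf EB+\mathbf E\varphi^\circ(B)\big)+o(1).
\end{aligned}
$$
The functions $\varphi^\circ$ are periodic, uniformly Lipschitz and $O(\ln L)$. So $\mathbf E\varphi^\circ(B)=\mathbf E\varphi^\circ(S)+o(1)$, and we may replace $m_J$ by $\beta/\kappa$. ∎

### IV.2. Proof of Proposition III.2 for $\bar\beta<\infty$

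By (10), we must show that $\ln\lambda_c-F\to\Gamma(\bar\beta)$. Fix $\varepsilon>0$.

*Lower bound.* Suppose that $\lambda=e^{F+\Gamma(\bar\beta)-\varepsilon}$ persists. Take $J$ from Lemma III.4, so that $-\ln L-1\le h\le\Gamma(\bar\beta)-\varepsilon$. We first check that $\bar\nu$ satisfies the hypotheses of Lemma IV.1.

Let $\mu^0=(L-\alpha_J)\delta_0+\eta$ witness that $\alpha_J$ is lost. For $0\le\tau\le1$ put $\mu^\tau=(1-\tau)\mu^0+\tau\bar\nu$, so that $\mu^0\preceq\mu^\tau\preceq\bar\nu$. For a large constant $C$,
$$
\chi(u)\ge\frac u{u+C}+C^{-1}\min\{u,1/u\}.
$$
The first term on the right is concave, and its $\mu^0$-integral is at least $\alpha_J-C$. Therefore
$$
y(\mu^\tau)\ge C^{-1}\mu^\tau(\min\{u,1/u\})-C. \tag{13}
$$
Note that $y(\mu^0)\le0$. If $y(\bar\nu)>\ln^2L$, choose $\tau$ with $y(\mu^\tau)=\ln^2L$. Then (13) and Lemma IV.1 give
$$
\bar\nu(\varphi_L)\ge T\mu^\tau(\varphi_L)\ge\alpha_J+\ln^2L-O(\ln L)>\alpha_{J-1}.
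$$
This would make $\alpha_{J-1}$ lost. So $y(\bar\nu)\le\ln^2L$, and by (13) the hypotheses hold for $\bar\nu$.

Apply Lemma IV.1 to $\bar\nu=T\bar\nu$ with the steps $\chi$ and $\chi+f_l$. We obtain
$$
h=\beta\,\mathbf E\chi^\circ(S)+o(1),\qquad \bar\nu(f_l)=\frac\beta\kappa\,\mathbf Ef_l^\Sigma(S)+o(1).
$$
By the second relation and (12), every limit point of the law of $S$ modulo $1$ is a profile for $\bar\beta$. The first relation then gives $\liminf h\ge\Gamma(\bar\beta)$, a contradiction.

*Upper bound.* Let $F_J=F$. Let $\vartheta$ be a minimizing profile for $\bar\beta$, with its constant $w_0$. Put $h=\Gamma(\bar\beta)$, $\lambda=e^{F+h}$ and $y=(\beta w_0+h)/(1-x)$.

Let $\mu$ be the restriction of $\widetilde\vartheta$ to $[L^{-3},L]$, plus atoms at $0$ and $\infty$ chosen so that $|\mu|=L$ and $\mu(\chi)=\alpha_J+y$. This is possible because the restriction has mass $O(\ln L)$, while $L^{1/11}\le\alpha_J\le L^{2/3}$ by Lemma III.3.

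By (12), the law of $S$ modulo $1$ converges to $\vartheta$. So Lemma IV.1 gives, uniformly for $L^{-2}\le v\le L^2$,
$$
T\mu(\varphi_v)=\mu(\chi)+\widetilde\vartheta(\varphi_v-\chi)+o(1)\le\mu(\varphi_v)+o(1). \tag{14}
$$
For the inequality, note that $\varphi_v-\chi$ is at most $L^2u$ for $u<L^{-3}$, and at most $C/u$ for $u>L$. The bound extends to all $v>L^2$, because $T\mu(\varphi_v)$ decreases in $v$ and $\mu(\varphi_v)\ge\mu\{\infty\}=\mu(\varphi_{L^2})-o(1)$.

Every measure $\nu$ of mass $L$ satisfies $\widehat\nu(s)=(1-x)L$ for $s\ge(1-x)/x$, and
$$
\widehat\nu\Big(\frac{1-x}{v+x}\Big)=\frac{1-x}{v+x}\,\big(xL+v\,\nu(\varphi_v)\big).
$$
For $v<L^{-2}$ the term $v\,\nu(\varphi_v)$ is at most $1/L$. Hence $\widehat{T\mu}\le\widehat\mu+\varepsilon$ everywhere, for large $L$.

By Lemma II.1, $Z[T\mu]\preceq e^\varepsilon Z[\mu]$, that is, $T_{\lambda e^\varepsilon}(T\mu)\preceq T\mu$. So at fugacity $\lambda e^\varepsilon$ we have $\bar\nu\preceq T\mu$. By (14), $\bar\nu(\varphi_1)=o(L)$. Thus $\mathcal I(\bar\nu)\ge(1-x)^2(L-\bar\nu(\varphi_1))\to\infty$, and $\lambda e^\varepsilon$ persists. ∎

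## V. Low temperature discussion

### V.1. The limiting recursion

For independent positive $X$ and $X'$, define a measure by $\mathsf Q[X,X'](f)=\mathbf E[Xf(X'/X)]$. Write $\mathsf Q[X]$ when $X'$ is a copy of $X$. Since $\mathsf Q[X,X'](\psi_s)=\mathbf E\min\{X',sX\}$, this measure is monotone in both arguments.

For $t>0$ set
$$
W_0=1,\qquad W_{n+1}=\mathsf P(t\mathsf Q[W_n]).
$$
Each $W_n$ has finite mean, and $W_n$ increases with $n$ and with $t$ in the order $\preceq$. For $0<q<1$ let $\mathcal N_q(X)=t\,\mathbf EX^q\,\mathbf EX^{1-q}$. Define
$$
t_*=\sup\{t:\ \mathcal N_{1/2}(W_n)\le1\text{ for all }n\},\qquad\gamma(\infty)=-\ln t_*. \tag{15}
$$

Let $\ell_q(r)=((1+r)^{1-q}-1)((1+r)^q-r^q)\ge0$ and $\mathcal D_q(X)=t\mathsf Q[X](\ell_q)$. We compute
$$
\ell_q''(r)=q(1-q)r^{q-2}\Big[\Big(\frac1{1+r}\Big)^{1+q}+\Big(\frac r{1+r}\Big)^{2-q}-1\Big]\le0 .
$$
So $\mathcal D_q$ is monotone in $X$. Under $\mathsf Q[X]$, the functions $f(r)$ and $rf(1/r)$ have the same integral. Applying this to $f(r)=(1+r)^{1-q}-1$ gives
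$$
t\mathsf Q[X]\big((1+r)^q+(1+r)^{1-q}-2\big)=\mathcal N_q(X)-\mathcal D_q(X). \tag{16}
$$
In particular $\mathcal N_q(W_{n+1})=t\exp(\mathcal N_q(W_n)-\mathcal D_q(W_n))$. Since $\mathcal N_q(W_0)=t$, it follows that $1/e\le t_*\le1$.

**Lemma V.1.** *(a) If $t<t_*$, there are $n_0$ and $\delta>0$ such that $\mathcal N_q(W_{n_0})\le1$ and $\mathcal D_q(W_{n_0})\ge1+\ln t+\delta$ for all $q$ near $1/2$.*

*(b) If $t>t_*$, then $\mathsf Q[W_n](r/(1+r))\to\infty$.*

*Proof.* (a) Comparison with a larger value of $t$ shows that $\mathcal N_{1/2}(W_n)$ increases to a limit $\mathcal N<1$. Then $\mathcal D_{1/2}(W_n)\to\mathcal N-\ln\mathcal N+\ln t>1+\ln t$. Fix a large $n_0$ and use continuity in $q$.

(b) The sequence is increasing. Suppose it is bounded. Its $n$th term is at least $\frac s2\mathbf P(W_n>s)^2$, so $W_n$ converges in law to a finite $W$, with $W\succeq W_n$ for all $n$. Thus $t(\mathbf E\sqrt W)^2>1$. Choose a large continuity point $K$ of $W$, and then small $\eta\in(0,\pi/\ln K)$ and $\delta>0$, so that for all large $n$,
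$$
t\,\big|\mathbf E[W_n^{1/2+i\eta};\ W_n\le K]\big|^2\ge1+\delta .
$$

Let $\mathcal L_nf(r)=t\,\mathbf E[W_nf(rW_n'/W_n);\ W_n,W_n'\le K]$, where $W_n'$ is an independent copy of $W_n$. Let $\zeta_0(r)=\sqrt r\sin(\eta\ln(r/K))$ on $[K,Ke^{\pi/\eta}]$, and $\zeta_0=0$ elsewhere. The sine is nonpositive on $[-\pi,0]\cup[\pi,2\pi]$. So, for $r$ in the support of $\zeta_0$, removing the cutoff from $\zeta_0$ can only decrease $\mathcal L_n\zeta_0(r)$. Hence $\mathcal L_n\zeta_0\ge(1+\delta)\zeta_0$.

The running maximum $\zeta(r)=\sup_{s\le r}\zeta_0(s)$ then satisfies $\mathcal L_n\zeta\ge(1+\delta)\zeta$, because $\mathcal L_n\zeta$ is nondecreasing. By (2), for large $n$,
$$
\mathsf Q[W_{n+1}](\zeta)\ge\int_{r>K}\mathcal L_{n+1}\zeta(1+r)\,\mathsf Q[W_n](dr)\ge(1+\delta)\,\mathsf Q[W_n](\zeta).
$$
These numbers are positive, since $W_n$ is unbounded for $n\ge1$. So they tend to infinity. As $\zeta(r)\le Cr/(1+r)$, this is a contradiction. ∎

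A single level will act through the following operator. For $m>0$ put $\lambda'=m^2/t$ and $G[Y]=(t/m)\mathsf Q[Y,\lambda']$. Then
$$
G[Y](\psi_s)=m\,\mathbf E\min\{1,sY/\lambda'\},\qquad G[Y](r^q)=m\lambda'^{\,q-1}\,\mathbf EY^{1-q}. \tag{17}
$$

**Lemma V.2.** *Fix $t>t_*$ and let $m\to\infty$. Let $Y_0=\xi_0$ and $Y_{n+1}=\xi_{n+1}\mathsf P(G[Y_n])$, where $\xi_n>0$, $\mathbf E\xi_n=1$ and $\sup_n\mathbf E\xi_n^{-1}\to1$. Then, for large $m$, some $n$ satisfies $\mathbf EY_n^{-1}\le2e^{-m/2}$.*

*Proof.* Put $a_n=G[Y_n](r/(1+r))=m\,\mathbf E[Y_n/(\lambda'+Y_n)]$. Then $\mathbf EY_{n+1}^{-1}\le2e^{-a_n}$, so it suffices to find $n$ with $a_n\ge m/2$.

We first show that $a_n$ becomes large. By (17), $\mathbf E\sqrt{Y_{n+1}}\le\exp(\sqrt t\,\mathbf E\sqrt{Y_n})$. Also $\xi_n\to1$ in probability. Along a subsequence, for every fixed $n$, $Y_n$ therefore converges in law to a finite $X_n\ge1$, and $G[Y_n]$ converges vaguely on $(0,\infty)$ to some $\Pi_n$. Keeping only the points in compact sets shows that $X_{n+1}$ stochastically dominates $\mathsf P(\Pi_n)$.

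Let $f\ge0$ be continuous with compact support in $(0,\infty)$. By (2) with $K=m$,
$$
G[Y_{n+1}](rf(r))\ge t\,\mathbf E\Big[Y_nf\Big(\frac{Y_n}{Y_{n+1}(1+Y_n/\lambda')}\Big);\ Y_n<\frac mt,\ Y_{n+1}\le m\xi_{n+1}\Big],
$$
where $Y_n$ is independent of $(Y_{n+1},\xi_{n+1})$. By Fatou's lemma, $\Pi_{n+1}\ge t\mathsf Q[X_{n+1},X_n]$. Induction gives $X_n\succeq W_{\lfloor n/2\rfloor}$. So, by Lemma V.1(b), any prescribed constant is exceeded by two consecutive terms $a_n,a_{n+1}$ once $m$ is large.

Next let $a=\min\{a_n,a_{n+1}\}$ and $K=2\lambda'e^{-a/2}$. Write $Y_{n+2}=\xi_{n+2}P'P''$, where $P'$ and $P''$ are copies of $\mathsf P(G[Y_{n+1}]/2)$. Then $\lambda'\,\mathbf E(\xi_{n+2}P')^{-1}\le K$. The sum $\Sigma\le P''$ of the points of $P''$ has mean $m/2$ and variance at most $mK/2$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\frac{a_{n+2}}m\ge\mathbf E\frac\Sigma{K+\Sigma}\ge\frac{(\mathbf E\Sigma)^2}{\mathbf E[\Sigma(K+\Sigma)]}\ge\frac m{4K+m}.
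$$
That is, $1/a_{n+2}\le(8/t)e^{-a/2}+1/m$. Once $a$ exceeds a constant, $a_{n+2}\ge\min\{2a,m/2\}$. Iteration completes the proof. ∎

### V.2. Proof of Proposition III.2 for $\bar\beta=\infty$

We may assume either the *soft case*, $\beta\le(2-\varepsilon_0)\ln L$, or the *hard case*, $\beta\ge(2+\varepsilon_0)\ln L$. We keep the notation $A_J$, $m_J$ in both. In the hard case $\alpha_0\le xL^2\to0$ and $m_0=g_0\sim L$. So $\Lambda\sim L^2$, and the minimum is attained at $J=0$.

*Upper bound.* Fix $t<t_*$. Let $J$ attain $\Lambda$ and put $m=m_J$. Then $m\sim g_J\to\infty$; in the soft case this is Lemma III.3(c). It suffices to show that $\lambda=\lambda'e^{F_J}\sim\Lambda/t$ persists. Fix $q\in(1/2,1/2+c)$ for which Lemma V.1(a) holds, where $c=\varepsilon_0/10$.

Let $X\ge1$ satisfy $\mathcal N_q(X)\le1$, so that $\mathbf EX^q\le1/t$. Put $V=V[X]=X\,\mathsf P(G[X])$. By (17), $\mathbf E\sqrt V$ is bounded in terms of $t$.

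Expand $\mathsf P(G[X])$ as the sum of the products over finite sets of points. Subadditivity of $\min\{1,\cdot\}$ and the multivariate Mecke formula give
$$
G[V]\preceq G[X]+t\mathsf Q[X]+\mathcal E[X], \tag{18}
$$
where, with independent copies $X^{(i)}$ of $X$,
$$
\mathcal E[X]=\sum_{j\ge2}\frac{tm^{j-1}}{j!}\,\mathsf Q\big[X,\ \lambda'^{\,1-j}X^{(1)}\cdots X^{(j)}\big].
$$
Since $m\lambda'^{-q}\to0$,
$$
\mathcal E[X](r^q)\le\sum_{j\ge2}\frac{(m\lambda'^{-q})^{j-1}}{t^j\,j!}\to0 .
$$
The levels below $J$ will contribute the measure
$$
\mathcal E'[X]=\sum_{j<J}\frac{p_j(A_J)}{p_J(A_J)}\,G[x^{J-j}V].
$$
It vanishes in the hard case. In the soft case, (17) and Lemma III.3(c) give
$$
\mathcal E'[X](r^q)\le Cm^{2q-1}\sum_{i\ge1}\big(Jx^{1-q}/A_J\big)^i=O(x^{2c+1-2q})\to0 .
$$
Both estimates are uniform in $X$.

Now define
$$
X_0=W_{n_0},\qquad X_{n+1}=\mathsf P\big(t\mathsf Q[X_n]+\mathcal E[X_n]+\mathcal E'[X_n]\big).
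$$
All three operators are monotone, and $X_1\succeq W_{n_0+1}\succeq X_0$. So $X_n$ increases. We have $(1+r)^q+(1+r)^{1-q}-2\le2r^q$. Thus if $\mathcal N_q(X_n)\le1$, then (16) gives, for large $L$,
$$
\mathcal N_q(X_{n+1})\le t\exp\big(1-\mathcal D_q(W_{n_0})+\delta\big)\le1 .
$$
Hence $\mathcal N_q(X_n)\le1$ for all $n$.

We claim that, with $V_n=V[X_n]$,
$$
Z[\nu_n]\preceq e^{(1-x)\alpha_J}\,x^{-\mathrm{Poi}(A_J)}\,V_n. \tag{19}
$$
For $n=0$ this follows from $\nu_0\preceq(L-\alpha_J)\delta_0+\alpha_J\delta_\infty$. If it holds for $n$, then
$$
\nu_{n+1}\preceq\sum_jLp_j(A_J)\,\mathrm{Law}(x^{J-j}V_n/\lambda'). \tag{20}
$$
Bound $\min\{1-x,s(u+x)\}$ by $1-x$ in the terms $j>J$, and by $\min\{1-x,sx\}+\min\{1,su\}$ in the others. This yields
$$
\widehat\nu_{n+1}(s)\le(1-x)\alpha_J+(L-\alpha_J)\min\{1-x,sx\}+\big(G[V_n]+\mathcal E'[X_n]\big)(\psi_s).
$$
By (18) and Lemma II.1,
$$
Z[\nu_{n+1}]\preceq e^{(1-x)\alpha_J}\,x^{-\mathrm{Poi}(A_J)}\,X_{n+1}\mathsf P(G[X_n]).
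$$
Since $X_n\preceq X_{n+1}$, the claim follows.

Finally, (20) gives $\mathcal I(\nu_{n+1})\ge(1-x)^2(L-\alpha_J)\,\mathbf E(1+V_n/\lambda')^{-1}\ge L/2$ for all $n$. So $\lambda$ persists.

*Lower bound, soft case.* Fix $t_1>t>t_*$ and suppose that $\lambda=\Lambda/t_1$ persists. Take $J$ from Lemma III.4, and put
$$
n_j=Lp_j(A_{J-1}),\qquad\alpha'=\sum_{j>J}n_j=\alpha_{J-1}-n_J,\qquad\lambda''=\lambda x^Je^{-(1-x)\alpha'}.
$$
Lemma III.3 gives $n_J\sim g_J$, $0\le\alpha_J-\alpha'\to0$, and $n_j=O(\beta)$ uniformly for $j>J$. Also $\lambda''\sim\lambda e^{-F_J}\le(1+g_J)^2/t_1$.

Let $\mathcal Y$ be the class of positive random variables $Y$ with
$$
\mathbf EY^{-1}\le3,\qquad Z[\bar\nu]\succeq e^{(1-x)\alpha'}x^{-\mathrm{Poi}(A_{J-1})}\,Y .
$$
It is nonempty by (5), because $\alpha_J$ is lost. Because $\alpha_{J-1}$ is not lost, (9) gives
$$
2n_J\lambda''\,\mathbf EY^{-1}>1\qquad\text{for all }Y\in\mathcal Y. \tag{21}
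$$
Here we used that $n_j$ decreases for $j\ge J$. If $g_J$ stayed bounded, Lemma III.3(c) would give $\lambda''\to0$, contrary to (21). So $m=(1-x)n_J\to\infty$, and $\lambda''\le\lambda'=m^2/t$ for large $L$.

Let $Y\in\mathcal Y$. By (8),
$$
\bar\nu\succeq(L-\alpha_{J-1})\delta_0+n_J\,\mathrm{Law}(Y/\lambda'')+\eta,\qquad\eta=\sum_{j>J}n_j\,\mathrm{Law}(x^{J-j}Y/\lambda'').
$$
We have $|\eta|=\alpha'$ and $\eta(1/u)=O(\beta x\lambda'')=O(\beta x^{2c})\to0$. By (5), $Z[\eta]=e^{(1-x)\alpha'}\xi$, where $\mathbf E\xi=1$ and $\mathbf E\xi^{-1}\to1$ uniformly over $\mathcal Y$. For the middle term,
$$
n_J\,\mathbf E\min\{1-x,\ s(x+Y/\lambda'')\}\ge G[Y](\psi_s). \tag{22}
$$
Lemma II.1 now shows that both $\xi$ and $\xi\,\mathsf P(G[Y])$ belong to $\mathcal Y$. By Lemma V.2, some $Y\in\mathcal Y$ has $\mathbf EY^{-1}\le2e^{-m/2}$. Since $n_J\lambda''=O(m^3)$, this contradicts (21).

*Lower bound, hard case.* Take $t$ and $\lambda$ as in the soft case, and let $m=(1-x)L$. Then $\lambda\le\lambda'$. As in (22), $Z[\bar\nu]\succeq Y$ implies $Z[\bar\nu]\succeq\mathsf P(G[Y])$. Lemma V.2 with $\xi_n=1$ gives $Y\preceq Z[\bar\nu]$ with $\mathbf EY^{-1}\le2e^{-m/2}$. Hence $\mathcal I(\bar\nu)\le L\lambda\,\mathbf EY^{-1}\to0$, and $\lambda$ does not persist. ∎

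### V.3. Proofs of the theorems

**Proof of Theorem I.1.** We first prove that $\gamma$ is continuous. Let $\beta_k\to\bar\beta\in(0,\infty]$ with each $\beta_k$ finite. By Proposition III.2 we can choose $L_k\ge\max\{k,e^{\beta_k}\}$ so that $\ln(\lambda_c/\Lambda)$ at $(L_k,\beta_k)$ is within $1/k$ of $\gamma(\beta_k)$. Applying the proposition along this sequence gives $\gamma(\beta_k)\to\gamma(\bar\beta)$.

Suppose the theorem fails along a sequence with $d\to\infty$ and $\beta\to\bar\beta$. If $L\le\frac12\ln d$, then $Le_1\le L\omega e^L\to0$, and Lemma II.2 gives non-reconstruction. This agrees with the theorem, since $\lambda\to0$ and $\Lambda\ge1$. Otherwise $\ln L\sim\ln\ln d$, and Lemma III.1 and Proposition III.2 give a contradiction. ∎

In the next two proofs we may assume $\frac12\ln d\le L\le C_0\ln d$ with $C_0$ large, by the preceding paragraph and Lemma II.3.

**Proof of Theorem I.2.** Let $F_J=F$. By Lemma III.3, $p_J(A_J)$ is of order $1/L$, and $-1\le J-A_J=O(\sqrt{L\ln L})$. Stirling's formula then gives $J-A_J\sim\sqrt{xL\ln L}$. Consequently $\alpha_J\le m_J\sum_{i\ge1}(A_J/J)^i=o(\sqrt L)$. By (1), (6) and (10),
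$$
\ln(\lambda/\Lambda)=\kappa L-\ln d-(1+o(1))\,\beta\sqrt{xL\ln L}.
$$
This tends to $-\infty$ if $z\le1-\varepsilon$, and to $+\infty$ if $z\ge1+\varepsilon$. Apply Theorem I.1. ∎

**Proof of Theorem I.3.** Here $A$ is of order $L^{1-b}$. So for each fixed $J$,
$$
\alpha_J\sim\frac{LA^{J+1}}{(J+1)!},\qquad g_J\sim\frac{LA^J}{J!}.
$$
By the choice of $k$, $\alpha_k$ is bounded and $g_k$ grows like a positive power of $L$. Moreover $xg_k^2\to0$. Indeed, $g_k=O(1/A)$ if $b<2$, and $g_k\sim L$ if $b>2$.

A level $J<k$ has $F_J\ge(1-x)g_k$, and a level $J>k$ has $e^{F_J}\ge x^{-k-1}$. So the minimum defining $\Lambda$ is attained at $k$, and
$$
\Lambda\sim L^{2+2k}x^ke^{\alpha_k}/(k!)^2 .
$$
This is of the same order as $\lambda_b$. Theorem I.1 thus settles the cases $\lambda/\lambda_b\to0$ and $\lambda/\lambda_b\to\infty$. If $\lambda$ is of order $\lambda_b$, then $L\sim\ln d$ by (1). In that case $\alpha_k\to c_b$ and $e^{\gamma(\beta)}\Lambda\sim\lambda_b$, and Theorem I.1 applies again. ∎

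## VI. Conclusion

At large degree, and in the temperature range of Theorem I.1, reconstruction for the antiferromagnetic binary channel is decided by one Poisson minimization and one continuous function of the temperature. The minimization runs over an integer, the number of violated edges that a recognized vertex can tolerate. This is what causes the jumps in Theorem I.3.

We have not treated ferromagnetic channels, the regime $\beta\to0$, or the window $\beta=(2+o(1))\ln\ln d$, where the levels $0$ and $1$ interact. The function $\gamma$ is characterized by (11) and (15), but we have no closed form for it.
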